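\documentclass[10pt,conference,leqno]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\TUI}{\widetilde{UI}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\XOR}{XOR}

\title{Unique information beyond the lattice:\\ Submodularity contradicts the identity axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rauh, Bertschinger, Olbrich and Jost proved that the identity axiom rules out a non-negative decomposition on the partial information lattice, and they asked what should replace the lattice. We show that the obstruction persists when pieces of information are modelled by subspaces, by random variables or by elements of any polymatroid. We consider measures of unique information for finite random variables that are invariant under relabeling and bounded by the conditional mutual information. If such a measure is a conditional polymatroid rank on every finite family of sources, even up to a constant factor, then it grants two independent $n$-bit strings only $o(n)$ bits of unique information about their concatenation. The identity axiom demands $n$ bits. We also show that the superadditivity inequality proposed by the same authors fails, by the largest possible factor, for \emph{every} non-negative bivariate decomposition whose unique information is of this kind, is monotone in the sources and obeys the identity axiom for independent sources.
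\end{abstract}

\section{Introduction}

Let $X$ be a random variable that is observed only through two sources $Y$ and $Z$, all with finite state spaces. A bivariate \emph{information decomposition} consists of non-negative measures of shared, unique and complementary information with
\begin{equation}\label{eq:dec}
\begin{split}
MI(X:Y)&=SI(X:Y;Z)+UI(X:Y\setminus Z),\\
MI(X:Z)&=SI(X:Y;Z)+UI(X:Z\setminus Y),\\
MI(X:Y|Z)&=CI(X:Y;Z)+UI(X:Y\setminus Z).
\end{split}
\end{equation}
A prominent example~\cite{BROJA} is defined by
\[
\TUI(X:Y\setminus Z)=\min_{Q\in\Delta_P}MI_Q(X:Y|Z),
\]
where $\Delta_P$ contains the distributions whose $(X,Y)$- and $(X,Z)$-marginals are the true ones.

The purpose of a decomposition is to tell whether two sources carry the same information or merely the same amount. The \emph{identity axiom} $SI((Y,Z):Y;Z)=MI(Y:Z)$ of~\cite{HSP} expresses this. Its restriction to independent $Y,Z$ is the \emph{independent identity axiom}~\cite{Ince}. Rauh \emph{et al.}~\cite{RBOJ} showed that the identity axiom is incompatible with non-negative terms on the partial information (PI) lattice of Williams and Beer~\cite{WB}. They concluded that a multivariate theory containing $\TUI$ needs some other structure. Matthias \emph{et al.}~\cite{MMWG} observed that the independent identity axiom suffices for the contradiction; see~\cite{Gutknecht,Liardi} for further impossibility results.

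The blame has been put on the lattice~\cite{LCR}, or on the inclusion-exclusion rule behind it~\cite{Kolchinsky}. There is a good reason for this view. The counterexample in~\cite{RBOJ} consists of two bits and their $\XOR$. These do not behave like three sets, but they do behave like three lines in a plane. More generally, if all sources are functions of $X$, then $\TUI(X:Y\setminus Z)=H(Y|Z)$. So one may hope to model what a source knows about $X$ by a subspace or by an auxiliary random variable, and to obtain the unique information as a relative dimension or a conditional entropy. In this paper we show that this hope is in vain.

By a \emph{measure of unique information} we mean a function of the joint distribution of three finite random variables, defined for all state spaces, that is invariant under relabeling the states of each variable and satisfies
\begin{equation}\label{eq:bound}
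0\le UI(X:Y\setminus Z)\le MI(X:Y|Z).
\end{equation}
The function $UI$ of a decomposition is always assumed to be such a measure. We call $UI$ \emph{representable} if for all finite random variables $X,Y_1,\dots,Y_m$ there is a polymatroid $\rho$ on the set of sources with
\[
UI(X:Y_i\setminus Y_j)=\rho(Y_i|Y_j)\quad\text{for all }i,j.
\]
Polymatroids are recalled in Section~\ref{sec:prelim}. They include the measure of a union of sets, the dimension of a sum of subspaces and the joint entropy. The polymatroid may depend on the family in any way.

Let $U,U'$ be independent and uniform on $\{0,1\}^n$, and put
\[
u(n)=UI((U,U'):U\setminus U').
\]
The independent identity axiom requires $u(n)=n$.

\begin{thm}\label{thm:main}
If a measure of unique information is representable, then $u(n)/n\to0$. The same holds if there is a constant $C$ such that every finite family $X,Y_1,\dots,Y_m$ has a polymatroid $\rho$ with
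\begin{equation}\label{eq:sandwich}
UI(X:Y_i\setminus Y_j)\le\rho(Y_i|Y_j)\le C\cdot MI(X:Y_i|Y_j)
\end{equation}
for all $i,j$.
\end{thm}

Thus a representable decomposition declares that independent strings share almost all of their information. This holds whatever terms its multivariate version has. Theorem~\ref{thm:main} does not assume continuity or additivity, nor even~\eqref{eq:dec}.

The proof uses many sources. Our second result applies already to three. We call a decomposition \emph{monotone} if
\begin{equation}\label{eq:mono}
\begin{split}
UI(X:Y\setminus(Z,Z'))&\le UI(X:Y\setminus Z),\\
UI(X:(Y,Y')\setminus Z)&\ge UI(X:Y\setminus Z).
\end{split}
\end{equation}
Both inequalities are proved for $\TUI$ in~\cite{RBOJ}. That paper ends by asking whether $\TUI$ is also \emph{superadditive}:
\begin{multline}\label{eq:super}
UI(X:Y\setminus(Z,W))+UI(X:Z\setminus(Y,W))\\
\le UI(X:(Y,Z)\setminus W).
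\end{multline}
The answer is no, and no other monotone decomposition with the identity axiom does better. Write $Y_{-i}$ for the tuple of all $Y_j$ with $j\neq i$.

\begin{thm}\label{thm:super}
For $k\ge2$ and $0<\delta<1$ there are finite random variables $X,Y_1,\dots,Y_k,W$ such that every monotone decomposition with the independent identity axiom satisfies, for each $i$,
\begin{multline*}
UI(X:Y_i\setminus(Y_{-i},W))\\
\ge(1-\delta)\,UI(X:(Y_1,\dots,Y_k)\setminus W)>0.
\end{multline*}
\end{thm}

By~\eqref{eq:mono}, the factor $1-\delta$ cannot be raised above $1$. No representability is assumed here.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:chains} shows how to pass from one source to another in small steps. We prove Theorem~\ref{thm:main} in Section~\ref{sec:main}. In Section~\ref{sec:mono} we show that monotonicity and the independent identity axiom determine the unique information of suitably discretized weak Gaussian signals, and we deduce Theorem~\ref{thm:super}. Section~\ref{sec:concl} discusses the results.

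\section{Polymatroids and Gaussian channels}\label{sec:prelim}

Information is measured in bits. A \emph{polymatroid} is a monotone submodular function $\rho$ on the subsets of a finite set, with $\rho(\emptyset)=0$. We write $\rho(A|B)=\rho(A\cup B)-\rho(B)$ and identify elements with singletons. Submodularity says that $\rho(A|B)$ decreases when $B$ grows. It implies
\begin{equation}\label{eq:tri}
\begin{split}
\rho(A|B)&\le\rho(A|A')+\rho(A'|B),\\
\rho(A\cup A'|B)&\le\rho(A|B)+\rho(A'|B).
\end{split}
\end{equation}

A decomposition that extends to non-negative terms on every PI lattice is representable: let $\rho(A)$ be the sum of the terms that lie below at least one source in $A$. Another example is the minimum mutual information decomposition~\cite{Barrett}, for which $\rho(A)=\max_{Y\in A}MI(X:Y)$.

For a positive semidefinite $D\times D$ matrix $M$, let
\[
\Gamma_M(x)=M^{1/2}x+N,\qquad x\in\R^D,
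\]
where $N$ is standard normal noise, drawn independently at each use. We need the following standard facts.
\begin{itemize}
\item If $M\preceq M'$, then $\Gamma_M$ is a garbling of $\Gamma_{M'}$. Indeed, $M^{1/2}=KM'^{1/2}$ with $\|K\|\le1$, so one can apply $K$ and add noise of covariance $I-KK^T$.
\item The pair $(\Gamma_M,\Gamma_{M'})$ and the channel $\Gamma_{M+M'}$ are garblings of each other.
\item If $G$ is standard normal, then $MI(G:\Gamma_M(G))=\frac12\log\det(I+M)$. For any input $X$ and $\operatorname{rank}M\le r$, the capacity formula~\cite{CT} gives
\begin{equation}\label{eq:cap}
MI(X:\Gamma_M(X))\le\frac r2\log\Big(1+\frac{\E[X^TMX]}{r}\Big).
\end{equation}
\item A mutual information is the limit of the mutual informations of increasingly fine finite quantizations.
\end{itemize}
Gaussian variables are only a tool. We apply $UI$ to finite variables alone.

Let $q=2^b$ with $b\in\mathbb N$, and let $\Phi$ be the standard normal distribution function. For each orthogonal projection $\Pi$ fix an orthonormal basis $(\beta_j)$ of its range, and put
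\[
a_\Pi(x)=\big(\lfloor q\,\Phi(\langle x,\beta_j\rangle)\rfloor\big)_j.
\]
We read $a_\Pi(x)$ as a string of $b\cdot\operatorname{rank}\Pi$ bits. The strings $a_\Pi(G)$ and $a_{I-\Pi}(G)$ are uniform and independent. The next lemma turns approximate independence into exact independence.

\begin{lemma}\label{lem:grid}
Let $X$ be uniform on $4^n$ points. Let $a,a'$ be functions of $X$ with values in $\{0,1\}^r$ and $\{0,1\}^{r'}$, where $r,r'\le n$. Suppose that $(a,a')$ has total variation distance $\theta$ from the uniform distribution. Then $X$ can be relabeled as a pair $(U,U')$ of independent uniform $n$-bit strings such that, with probability at least $1-\theta$, the string $U$ begins with $a$ and $U'$ begins with $a'$.
\end{lemma}
\begin{IEEEproof}
For each value of $(a,a')$, match as many points as possible with distinct pairs of strings that have these prefixes. This matches a fraction $1-\theta$ of the points. Extend the matching to a bijection.
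\end{IEEEproof}

\section{Chains of conditional mutual informations}\label{sec:chains}

The function $\TUI$ satisfies a triangle inequality~\cite{RBOJ19}. The conditional mutual information does not: it can be lowered to $\TUI$ by inserting intermediate variables. The construction uses a walk that looks diffusive from one step to the next but moves with a hidden direction. This idea is borrowed from non-reversible Markov chain samplers~\cite{DHN}.

\begin{lemma}\label{lem:chain}
For finite $X,Y,Z$ and $\eta>0$ there are finite random variables $Z=Z_0,Z_1,\dots,Z_s=Y$, jointly distributed with $X,Y,Z$, such that
\[
\sum_{j<s}MI(X:Z_{j+1}|Z_j)\le\TUI(X:Y\setminus Z)+\eta.
\]
\end{lemma}
\begin{IEEEproof}
Generate $Y'$ from $(X,Z)$ so that the distribution of $(X,Y',Z)$ is a minimizer in $\Delta_P$. The step from $Z$ to $Y'$ contributes $\TUI(X:Y\setminus Z)$. The pairs $(X,Y')$ and $(X,Y)$ have the same distribution $p$. It remains to go from $Y'$ to $Y$ at cost at most $\eta$.

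Let $X$ have $d$ values, distinct from the values of $Y$, and fix $L\ge1$. Join each value $y$ of $Y$ to each value $a$ of $X$ by a path with new inner vertices $(y,a,1),\dots,(y,a,L)$. We say that $y$ has depth $0$ and $a$ has depth $L+1$. Let $J$ be uniform on $\{1,\dots,L\}$ and independent of all other variables. Put $w_i=P(J>i)=1-i/L$ for $0\le i\le L$.

Define a walk $\gamma$ that starts at $Y'$. For each $a\neq X$ in turn, it follows the path from $Y'$ towards $a$ down to depth $J$ and returns. Then it follows the path from $Y'$ to $X$, and finally the path from $X$ to $Y$. Its length $2(d-1)J+2L+2$ is independent of $(X,Y,Y')$ and at most $\ell=2dL+2$. Set $\gamma_i=Y'$ for $i\le0$, and $\gamma_i=Y$ after the walk has ended. With an independent $\tau$, uniform on $\{-m,\dots,\ell-1\}$, let
\[
V_j=\gamma_{j+\tau},\qquad 0\le j\le m.
\]

Fix $j<m$. The time $j+\tau$ is uniform on $m+\ell$ integers that include $0,\dots,\ell-1$. Consider the edge between depths $i$ and $i+1$ on the path from $y$ to $a$, with either orientation. The probability that $X=x$ and that $(V_j,V_{j+1})$ is this oriented edge equals
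\[
\frac{p(x,y)}{m+\ell}\ \text{ if }x=a,\qquad
\frac{w_i\,p(x,y)}{m+\ell}\ \text{ if }x\neq a.
\]
The probability that $X=x$ and $V_j=V_{j+1}=y$ is $p(x,y)$ times a factor that does not depend on $x$.

Since $w_0=1$, the variables $X$ and $V_{j+1}$ are independent given $V_j=y$. Given $V_j=a$ we have $X=a$. So only inner vertices contribute to $MI(X:V_{j+1}|V_j)$. At $(y,a,i)$ the two exits are equally likely if $X=a$, and otherwise their probabilities are proportional to $w_{i-1}$ and $w_i$. The mutual information at this vertex is at most the mean relative entropy of the exit distribution from the uniform one. In nats, this relative entropy is at most the $\chi^2$-divergence, which is $(w_{i-1}-w_i)^2/(w_{i-1}+w_i)^2$ for $X\ne a$. Summing over $j,y,a,i$ and $x\neq a$ gives
\begin{multline*}
\sum_{j<m}MI(X:V_{j+1}|V_j)\\
\le\frac d{\ln2}\sum_{i=1}^L\frac{(w_{i-1}-w_i)^2}{w_{i-1}+w_i}
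\le\frac{d\,(1+\ln L)}{L\ln2}.
\end{multline*}

Fix $L$ so that this is below $\eta/2$. The events $V_0\neq Y'$ and $V_m\neq Y$ each have probability at most $\ell/(m+\ell)$, and the state spaces do not depend on $m$. Hence $MI(X:V_0|Y')+MI(X:Y|V_m)<\eta/2$ for large $m$. The chain $Z,Y',V_0,\dots,V_m,Y$ is as required.
\end{IEEEproof}

\section{Representable measures and the identity axiom}\label{sec:main}

We arrange many sources on a discrete torus. The sources on each unit cube will be garblings of one variable that is only slightly more informative than they are. Two sources that are opposite along a single axis will be close to a pair of independent strings. Submodularity then forces some such pair to have a small conditional rank.

\subsection{Polymatroids on a torus}

Let $k\ge3$ and $\T=(\mathbb Z/2k\mathbb Z)^k$, with unit vectors $e_1,\dots,e_k$. For $t\in\T$ and $0\le i\le k$ define the cube
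\[
Q_i(t)=\Big\{t+\sum_{j\in A}e_j:A\subseteq\{1,\dots,i\}\Big\}.
\]
The following comparison of long axis steps with short diagonal steps has the shape of the metric cotype inequality of Mendel and Naor~\cite{MN}.

\begin{lemma}\label{lem:torus}
Let $\rho$ be a polymatroid on $\T$ with $\rho(Q_k(t)|t)\le\kappa$ for all $t$. Then $\rho(t\,|\,t+ke_i)\le2\kappa$ for some $t$ and $i$.
\end{lemma}
\begin{IEEEproof}
Put
\[
\delta_i(t)=\rho(Q_i(t))-\rho(Q_{i-1}(t))=\rho\big(Q_{i-1}(t+e_i)\big|Q_{i-1}(t)\big).
\]
Then $\sum_i\delta_i(t)\le\kappa$ for each $t$. So for some $i$ the average of $\delta_i$ over $\T$ is at most $\kappa/k$. Averaging once more, there is $s\in\T$ with $\sum_{j=0}^{k-1}\delta_i(s+je_i)\le\kappa$. By~\eqref{eq:tri},
\begin{align*}
\rho(s+ke_i|s)&\le\rho\big(Q_{i-1}(s+ke_i)\big|s\big)\\
&\le\sum_{j=0}^{k-1}\delta_i(s+je_i)+\rho(Q_{i-1}(s)|s)\le2\kappa.
\end{align*}
Take $t=s+ke_i$, so that $t+ke_i=s$.
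\end{IEEEproof}

\subsection{Projections on a torus}

We use anticommuting matrices to turn Euclidean distances into operator norms, as in Tsirelson's work on Bell inequalities~\cite{Tsirelson}.

\begin{lemma}\label{lem:proj}
Let $D$ be a multiple of $D_0=2^{2^k}$. There are orthogonal projections $\Pi_t$, $t\in\T$, of rank $D/2$ in $\R^D$ such that $\Pi_{t+ke_i}=I-\Pi_t$ for all $t,i$, and
\[
\|\Pi_s-\Pi_t\|\le2/\sqrt k\quad\text{for }s\in Q_k(t).
\]
\end{lemma}
\begin{IEEEproof}
By taking direct sums we may assume $D=D_0$. Consider the unit vectors
\[
v(t)=\bigotimes_{i=1}^k\big(\cos(\pi t_i/k),\sin(\pi t_i/k)\big)\in\R^{2^k}.
\]
Then $v(t+ke_i)=-v(t)$. For $s\in Q_k(t)$ we have $\langle v(s),v(t)\rangle\ge\cos^k(\pi/k)\ge1-\pi^2/(2k)$, and so $|v(s)-v(t)|\le\pi/\sqrt k$.

With the real Pauli matrices $\sigma_x,\sigma_z$, let
\[
g_j=\sigma_z^{\otimes(j-1)}\otimes\sigma_x\otimes I_2^{\otimes(2^k-j)},\qquad 1\le j\le2^k.
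\]
These are symmetric, traceless, anticommuting involutions. Hence $g(v)=\sum_jv_jg_j$ satisfies $g(v)^2=|v|^2I$ and $\|g(v)\|=|v|$. Put $\Pi_t=\frac12\big(I+g(v(t))\big)$.
\end{IEEEproof}

\subsection{Independent strings}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:bound}, a representable measure satisfies~\eqref{eq:sandwich} with $C=1$. So assume~\eqref{eq:sandwich}. Fix $b\ge1$, and put $q=2^b$ and $k=16q^4$. We let $n\to\infty$, and $O(1)$ denotes quantities bounded in terms of $b$. Let $D$ be the largest multiple of $D_0$ with $(b/2+1)D\le n$, and let $r=bD/2$. Then
\[
D\le n-r\le D+O(1),\qquad D\le2n/b.
\]
Take the projections $\Pi_t$ from Lemma~\ref{lem:proj}.

\emph{The target.} Draw $4^n$ independent standard normal points in $\R^D$, and let $X$ be uniform on them. Let $\theta_t$ be the total variation distance of $(a_{\Pi_t}(X),a_{I-\Pi_t}(X))$ from the uniform distribution. There are $4^r$ equally likely cells, so the Cauchy--Schwarz inequality bounds the mean of $\theta_t$ by $\sqrt{4^r/4^n}\le2^{-D}$. The size of $\T$ does not depend on $n$. By Markov's inequality, for large $n$ we can fix distinct points such that
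\[
\E|X|^2\le2D\quad\text{and}\quad\theta_t\le2^{-D/2}\text{ for all }t.
\]
For each $t$, Lemma~\ref{lem:grid} gives a relabeling $(U_t,U_t')$ of $X$. By invariance,
\begin{equation}\label{eq:inv}
UI(X:U_t\setminus U'_t)=u(n).
\end{equation}

\emph{The sources.} Let $S_t=\Gamma_{q^2\Pi_t}(X)$. Let $E_t$ be a finite quantization of $S_t$ that determines $a_{\Pi_t}(S_t/q)$ and satisfies $MI(X:E_t)\ge MI(X:S_t)-1$. By~\eqref{eq:cap},
\begin{equation}\label{eq:small}
MI(X:E_t)\le\tfrac D4\log(1+4q^2)\le r+D\le n.
\end{equation}
Since $\Phi$ is $1$-Lipschitz, each of the $D/2$ coordinates of $a_{\Pi_t}(X)-a_{\Pi_t}(S_t/q)$ is an integer of mean absolute value at most $2$. Its entropy is at most $2+\log3<4$, by comparison with the distribution $\frac132^{-|j|}$ on $\mathbb Z$. Thus $H(a_{\Pi_t}(X)|E_t)\le2D$, and
\begin{equation}\label{eq:left}
H(U_t|E_t)\le2D+(n-r)+1+\theta_tn\le3D+O(1).
\end{equation}
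If $t'=t+ke_i$, then $\Pi_{t'}=I-\Pi_t$, so the same bound holds for $H(U'_t|E_{t'})$. As $U'_t$ is a function of $X$ with entropy $n$, inequality~\eqref{eq:small} gives
\begin{equation}\label{eq:right}
\begin{split}
MI(X:E_{t'}|U'_t)&=MI(X:E_{t'})-n+H(U'_t|E_{t'})\\
&\le3D+O(1).
\end{split}
\end{equation}

\emph{The cubes.} For $s\in Q_k(t)$, our choice of $k$ gives $q^2\Pi_s\preceq q^2\Pi_t+\frac12I$. Let $S_t^*=\Gamma_{q^2\Pi_t+I/2}(X)$. By garbling and quantizing $S_t^*$ we obtain, for each $s\in Q_k(t)$, a variable that has the same joint distribution with $X$ as $E_s$. Let $F_t$ be the tuple of these $2^k$ variables. Then
\[
\TUI(X:E_s\setminus F_t)=0\quad\text{for }s\in Q_k(t).
\]
By data processing and~\eqref{eq:cap},
\begin{align*}
MI(X:F_t)&\le MI(X:S_t)+MI(X:\Gamma_{I/2}(X))\\
&\le MI(X:E_t)+1+D/2.
\end{align*}
Since $\TUI$ satisfies~\eqref{eq:dec}, it follows that
\[
\TUI(X:F_t\setminus E_t)\le D/2+1.
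\]

\emph{The polymatroid.} Consider the finite family of all $E_t,F_t,U_t,U'_t$. For each ordered pair of its members adjoin a chain from Lemma~\ref{lem:chain} with $\eta=1/(2^k+1)$. Each chain is generated from $X$ and its two endpoints with fresh randomness. Let $\rho$ satisfy~\eqref{eq:sandwich} on the enlarged family. Applying~\eqref{eq:tri} along the chains, we get
\[
\rho(V|V')\le C\big(\TUI(X:V\setminus V')+\eta\big)
\]
for all members $V,V'$ of the original family. Therefore
\begin{multline*}
\rho\big(\{E_s:s\in Q_k(t)\}\,\big|\,E_t\big)\\
\le\rho(F_t|E_t)+\sum_{s\in Q_k(t)}\rho(E_s|F_t)\le C(D/2+2).
\end{multline*}
By Lemma~\ref{lem:torus} there are $t$ and $t'=t+ke_i$ with $\rho(E_t|E_{t'})\le C(D+4)$. Now~\eqref{eq:sandwich}, \eqref{eq:inv}, \eqref{eq:left} and~\eqref{eq:right} yield
\begin{align*}
u(n)&\le\rho(U_t|E_t)+\rho(E_t|E_{t'})+\rho(E_{t'}|U'_t)\\
&\le C\big(7D+O(1)\big).
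\end{align*}
Hence $\limsup u(n)/n\le14C/b$, and $b$ was arbitrary.
\end{IEEEproof}

\begin{cor}\label{cor:main}
Suppose that a decomposition has one of the following properties:
\begin{enumerate}
\item It satisfies the independent identity axiom.
\item $UI$ is additive over independent triples.
\item $UI((X,X'):Y\setminus Z)\ge UI(X:Y\setminus Z)$ always holds.
\end{enumerate}
Then $UI$ is not representable, and~\eqref{eq:sandwich} holds for no constant $C$.
\end{cor}
\begin{IEEEproof}
In each case $u(n)=n$. This is clear in case 1). By~\eqref{eq:dec}, $UI(U:U\setminus Z)=n$ whenever $Z$ is independent of $U$. In case 3) take $Z=U'$. In case 2) take the product of the triples $(U,U,\text{const})$ and $(U',\text{const},U')$.
\end{IEEEproof}

\section{Monotone decompositions in the multivariate setting}\label{sec:mono}

\begin{lemma}\label{lem:lip}
Every monotone decomposition satisfies $UI\le\TUI$ and
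\begin{equation}\label{eq:lip}
SI(X:Y;Z)\le SI(X:Y';Z)+MI(X:Y|Y').
\end{equation}
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:dec}, $SI$ is symmetric in the sources, and the two inequalities~\eqref{eq:mono} give
\begin{align*}
SI(X:Y;Z)&\le SI(X:(Y,Y');Z)\\
&\le SI(X:Y';Z)+MI(X:Y|Y').
\end{align*}
By~\eqref{eq:bound}, $SI(X:Y;Y)=MI(X:Y)$. So $UI(X:Y\setminus Z)=SI(X:Y;Y)-SI(X:Z;Y)$. Apply~\eqref{eq:lip} along the chain of Lemma~\ref{lem:chain} and let $\eta\to0$.
\end{IEEEproof}

\subsection{Weak Gaussian signals}

For Gaussian variables, $\TUI$ is known in closed form~\cite{KolchinskyG,SGP}. The point of the next theorem is that its formula does not depend on the decomposition. Write $M_+$ for the positive part of a symmetric matrix, and $Y_A=(Y_i)_{i\in A}$.

\begin{thm}\label{thm:trace}
Let $M_1,\dots,M_m$ be positive semidefinite $D\times D$ matrices, and put $M_A=\sum_{i\in A}M_i$. For each $\eta>0$ there are $c>0$ and finite random variables $X,Y_1,\dots,Y_m$ such that every monotone decomposition with the independent identity axiom satisfies
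\[
\big|UI(X:Y_A\setminus Y_B)-c\,\tr(M_A-M_B)_+\big|\le c\eta
\]
for all non-empty $A,B$.
\end{thm}
\begin{IEEEproof}
Let $\Pi_{AB}$ project onto the span of the eigenvectors of $M_A-M_B$ with positive eigenvalues. Let $\mathcal P$ consist of $I$ and all $\Pi_{AB}$ and $I-\Pi_{AB}$. Let $G$ be standard normal, $S_i=\Gamma_{\epsilon^2M_i}(G)$ and $c=\epsilon^2/(2\ln2)$. For a projection $\Pi$ with complement $\Pi'=I-\Pi$, the chain rule gives
\begin{align*}
MI(\Pi G:S_A)&=\frac12\log\frac{\det(I+\epsilon^2M_A)}{\det(I+\epsilon^2\Pi'M_A\Pi')}\\
&=c\,\tr(\Pi M_A)+O(\epsilon^4).
\end{align*}
Choose first $\epsilon$, and then $b$ and finite quantizers $f_i$, such that
\begin{equation}\label{eq:quant}
MI\big(a_\Pi(G):(f_i(S_i))_{i\in A}\big)>c\,\tr(\Pi M_A)-c\eta/3
\end{equation}
for all $\Pi\in\mathcal P$ and all $A$.

Let $X$ be uniform on the first $4^n$ points of a sequence of independent standard normal points, and let $Y_i=f_i(\Gamma_{\epsilon^2M_i}(X))$. By the law of large numbers we can fix the sequence so that, as $n\to\infty$, $\E[XX^T]\to I$ and the joint distribution of all $a_\Pi(X)$ and $Y_i$ tends to that of all $a_\Pi(G)$ and $f_i(S_i)$.

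Fix $A,B$ and put $\Pi=\Pi_{AB}$. Apply Lemma~\ref{lem:grid} to $a_\Pi(X)$ and $a_{\Pi'}(X)$. The relevant prefixes of $U,U'$ have fixed lengths, and they agree with these two variables with probability tending to $1$. So for large $n$, \eqref{eq:quant} implies
\begin{align*}
MI(U:Y_A)&>c\,\tr(\Pi M_A)-c\eta/3,\\
MI(U':Y_B)&>c\,\tr(\Pi'M_B)-c\eta/3,\\
MI(X:Y_B)&>c\,\tr M_B-c\eta/3.
\end{align*}
Let $M^*=M_B+(M_A-M_B)_+$. For $M\in\{M_B,M^*\}$ and large $n$, \eqref{eq:cap} gives
\[
MI(X:\Gamma_{\epsilon^2M}(X))\le c\,\E[X^TMX]<c\,\tr M+c\eta/3.
\]
Fix one $n$ that works for all $A,B$.

The independent identity axiom gives $SI(X:U;U')=0$. Using~\eqref{eq:lip} in both arguments,
\[
SI(X:Y_A;Y_B)\le MI(X:Y_A|U)+MI(X:Y_B|U').
\]
Since $U,U'$ are functions of $X$, this means that
\begin{align*}
UI&(X:Y_A\setminus Y_B)\\
&\ge MI(U:Y_A)+MI(U':Y_B)-MI(X:Y_B)\\
&\ge c\,\tr\big(\Pi(M_A-M_B)\big)-c\eta,
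\end{align*}
which is the lower bound.

For the upper bound, note that $M^*\succeq M_A$ and $M^*\succeq M_B$. So copies of $Y_A$ and $Y_B$ can be generated from one output of $\Gamma_{\epsilon^2M^*}$, and this defines an element of $\Delta_P$. By Lemma~\ref{lem:lip},
\begin{align*}
UI(X:Y_A\setminus Y_B)&\le MI(X:\Gamma_{\epsilon^2M^*}(X))-MI(X:Y_B)\\
&\le c\,\tr(M_A-M_B)_++c\eta.
\end{align*}
This finishes the proof.
\end{IEEEproof}

Consequently, any homogeneous linear inequality among the unique informations of such a decomposition must also be a trace inequality for positive semidefinite matrices. Inequality~\eqref{eq:super} is not.

\subsection{Superadditivity}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:super}]
In $\R^k$ let $\Pi$ project onto $(1,\dots,1)$, and let $R=\Pi+s(I-\Pi)$ with $s>0$. Assign the matrix $M_i=Re_ie_i^TR$ to $Y_i$, and $M_W=s^2(I-\Pi)$ to $W$. Then $\sum_iM_i-M_W=\Pi$, which has trace $1$. The vector $w=R^{-1}e_i$ satisfies
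\[
w^T\Big(M_i-\sum_{j\neq i}M_j-M_W\Big)w=\frac1k,\qquad
|w|^2=\frac1k+\frac{k-1}{ks^2}.
\]
So the matrix in parentheses has an eigenvalue of at least $\big(1+(k-1)/s^2\big)^{-1}$. Apply Theorem~\ref{thm:trace} with $s$ large and $\eta$ small.
\end{IEEEproof}

\begin{cor}\label{cor:three}
Let a decomposition satisfy the independent identity axiom. Then there are finite $X,Y,Z,W$ such that no polymatroid represents $UI$ on the seven non-empty tuples formed from $Y,Z,W$.
\end{cor}
\begin{IEEEproof}
Suppose that such a polymatroid always exists. By~\eqref{eq:bound}, a tuple has conditional rank $0$ given any tuple that contains it. So~\eqref{eq:tri} shows that the decomposition is monotone, and that
\begin{multline*}
\rho(Y|(Z,W))+\rho(Z|(Y,W))\\
\le\rho(Y|W)+\rho(Z|\{Y,W\})\\
=\rho(\{Y,Z\}|W)\le\rho((Y,Z)|W).
\end{multline*}
This is~\eqref{eq:super}, which contradicts Theorem~\ref{thm:super} for $k=2$ and $\delta<1/2$.
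\end{IEEEproof}

For $\TUI$ itself there is a small counterexample to~\eqref{eq:super}. Let $X=(X_1,X_2)$ be two independent uniform bits. According to a fair coin, let $(Y,Z,W)$ be $(X_1,X_2,*)$ or $(*,*,X_1\XOR X_2)$. The channel to $W$ is a garbling of the channel to $(Y,Z)$, so the right side of~\eqref{eq:super} is $1-\frac12=\frac12$. The pair $(Z,W)$ is independent of $X_1$. Since $\TUI$ is monotone in the target~\cite[Lemma~3]{RBOJ},
\[
\TUI(X:Y\setminus(Z,W))\ge MI(X_1:Y)=\tfrac12.
\]
By symmetry, the left side of~\eqref{eq:super} is at least $1$.

In~\cite{RBOJ}, inequality~\eqref{eq:super} was proposed as a route to the conjecture $\sum_i\TUI(X:Y_i\setminus Y_{-i})\le MI(X:(Y_1,\dots,Y_k))$. That conjecture is true, for every monotone decomposition. By~\eqref{eq:mono} and~\eqref{eq:bound}, the $i$th term is at most $MI(X:Y_i|Y_1,\dots,Y_{i-1})$, and the chain rule applies.

\section{Conclusions}\label{sec:concl}

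The theorem of~\cite{RBOJ} says that, under the identity axiom, pieces of information do not behave like sets. We have shown that they do not behave like subspaces or random variables either. Three sources already exclude an exact polymatroid model. With many sources, a model up to a constant factor is excluded as well, as soon as independent strings are to keep a fixed positive fraction of their information as unique.

The new obstruction differs from the $\XOR$ example. It cannot be seen from sources that are functions of the target, because on those the entropy represents $\TUI$. It comes from noisy sources, and from the many ways in which one target splits into two independent halves.

Three options remain for a multivariate theory that obeys~\eqref{eq:bound} and keeps the identity axiom. It can give up submodularity; by Theorem~\ref{thm:main}, the union information of~\cite{GK,Kolchinsky}, which extends $\TUI$, does so. It can let the decomposition depend on a labeling of the target. Or it can let the unique information of a pair depend on the other sources that are present.

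Our proof of Theorem~\ref{thm:main} gives only a very slow decay of $u(n)/n$, and we do not know whether $u(n)$ must be bounded. It is also open whether monotonicity and~\eqref{eq:super} alone force $u(n)=o(n)$.

\end{document}
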